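\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1:}}

\begin{document}
\title{Dimension, entropy and computation in linear bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give one polynomial time strategy for adversarial linear bandits that adapts to the structure of the action set $X\subset\R^n$, although it sees $X$ only through a linear optimization oracle. Let $e^{h(k)}$ be the least number of translates of a $k$-dimensional subspace that cover $X$, and let $\kappa(X)=\max_k(k+1)h(k)$. The regret of the strategy is $\tilde O(\sqrt{\kappa(X)T}+n^3)$, which can be polynomially smaller than the $\sqrt{nT\log|X|}$ bound of exponential weights. For $T\gtrsim n^6$ we show that, up to logarithmic factors, this is (i) the minimax regret of each down-closed family, each totally unimodular system of equations and each matroid, where it is also given by an explicit concave program, and (ii) for an arbitrary set of integer points, the minimax regret of its hardest subset, even with i.i.d.\ losses. The main new tool is an inequality for Gaussian perturbed leaders that holds along all chains of subspaces at once, so that the best chain never has to be found.
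\end{abstract}

\section{Introduction}
This paper shows that a single efficient strategy can find, by itself, the right regret rate for its action set. We work with bandit linear optimization on a finite set $X\subset\R^n$ with at least two points. In round $t=1,\dots,T$ the player picks $a_t\in X$, possibly at random. At the same time the adversary, who knows the earlier actions, picks an affine function $\ell_t:X\to[-1,1]$. Only $\ell_t(a_t)$ is revealed. The pseudo-regret is
\[
R_T=\max_{x\in X}\ \E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(x)\big),
\]
and $R_T^*(X)$ denotes its minimax value. Affine and linear losses are the same when $X$ lies in a hyperplane that misses the origin, for instance when all actions are sets of equal size. The general upper bounds are $\tilde O(n\sqrt T)$ and, through the Exp2 strategy, $O(\sqrt{nT\log|X|})$ \cite{BCK12}. Two questions are left open by these bounds.

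\medskip\noindent
\textbf{The rate of a given action set, \cite{CHK17}.} Bubeck, Cohen and Li \cite{BCL18} showed that on $\ell_p^n$ balls the regret jumps from $\sqrt{nT}$ to $n\sqrt T$ at $p=2$, and Shamir \cite{Sha15} gave other examples of this sensitivity to the action set. Cohen, Hazan and Koren proved that Exp2 is nearly optimal on certain combinatorial sets, and asked which geometric or combinatorial property of a set dictates its rate (see also \cite[Chapter 24]{LS20}). For stochastic losses there are upper bounds in terms of Gaussian width \cite{WKJ21}, but in best arm identification adaptive sampling can beat the width \cite{MXJ26}.

\medskip\noindent
\textbf{Learning with an optimization oracle, \cite{AK04,CL12}.} Combinatorial action sets are exponentially large, and often all one can do is optimize linear functions over them. Polynomial time strategies for general sets reach $\tilde O(n\sqrt T)$ \cite{HK16}. Wei \cite{Wei26} recently obtained $\tilde O(n^{5/4}\sqrt T)$ with a perturbed leader strategy, and $\tilde O(n\sqrt T)$ when an optimal design is supplied. The Exp2 rate has been attained efficiently for particular families, such as paths \cite{MFJRF25} and $m$-sets \cite{BCC26}. One would like to go below the Exp2 rate whenever the action set allows it, without designing a new regularizer for each set.

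\medskip
We address both questions with one parameter and one strategy. It was observed in \cite{BCL18} that a regularizer has to be well conditioned only in the directions that the loss estimators can take. Following \cite{Wei26}, we let the estimators build the regularizer: the covariance of a Gaussian perturbation grows with their covariance, and the growth is paid for by a determinant. Our main observation is that this regularizer exploits every low-dimensional structure in $X$ without being told about it. Gaussian perturbations were also used in \cite{BH26}, to get a logarithmic dependence on the number of experts in classification with i.i.d.\ contexts.

\subsection{Main results}
For a linear subspace $E$, let $|X/E|$ be the number of translates of $E$ that meet $X$. Define
\[
h(k)=\min_{\dim E\le k}\log|X/E|,\qquad \kappa(X)=\max_{k\ge0}\,(k+1)\,h(k).
\]
Thus $h(k)$ is the entropy that remains when the best $k$ dimensions are given for free. The parameter $\kappa$ is affinely invariant, monotone under inclusion, and at most $n\log|X|$. A linear optimization oracle returns a maximizer of $x\cdot z$ over $X$ for any $z$. We count arithmetic on reals and Gaussian draws at unit cost.

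\begin{theorem}\label{th:alg}
There is a strategy which is given only $n$, $T$ and a linear optimization oracle for $X$, runs in time $\mathrm{poly}(n,T)$, and satisfies for every finite $X\subset\R^n$
\[
R_T\le C\log(2n)\sqrt{\kappa(X)\,T\log T}+Cn^3\log T .
\]
\end{theorem}

For example let $X=\{0,1\}^m\times\{e_1,\dots,e_{m^2}\}$. Then $\kappa(X)=O(n\log n)$, so the leading term is $\tilde O(\sqrt{nT})$, whereas the Exp2 bound is of order $n^{3/4}\sqrt T$.

The next theorem shows that the strategy is optimal, set by set, on three large classes. Call $B\subset[n]$ a \emph{frame} if it is a minimal set of coordinates whose values determine a point of the affine hull $\aff X$. For $X\subset\{0,1\}^n$ consider the concave program
\[
S(X)=\max_{x\in\conv X}\ \min_{\text{frames }B}\ \sum_{i\in B}\sqrt{\min(x(i),1-x(i))}.
\]

\begin{theorem}\label{th:classes}
Every $X\subset\{0,1\}^n$ satisfies $\kappa(X)\le CS(X)^2\log(2n)$. Suppose in addition that (a) $X$ is down-closed, or (b) $\conv X=\aff X\cap[0,1]^n$, or (c) $X$ is the set of bases of a matroid. Then for $T\ge Cn^2$,
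\[
R_T^*(X)\ge \frac{c\,S(X)\sqrt T}{\log^{3/2}(2n)\sqrt{\log T}} .
\]
For the independent sets or the bases of a matroid, and for the matchings of a graph, this lower bound holds with i.i.d.\ losses.
\end{theorem}

On these classes $R_T^*(X)=\tilde\Theta(S(X)\sqrt T)$ for $T\ge Cn^6$, and Theorem \ref{th:alg} attains this rate. Class (a) contains all packing problems. Class (b) contains the $0/1$ solutions of any totally unimodular system of equations, hence paths in any acyclic network and perfect matchings in any bipartite graph.

For arbitrary sets one has to allow for the fact that $R_T^*$ is not monotone. The cube $\{-1,1\}^n$ has regret $\tilde\Theta(n\sqrt T)$, but after adding the points $\pm ne_i$ the hull has $2n$ vertices and the regret is $O(\sqrt{nT})$. As is done for discrepancy \cite{LSV86}, we therefore pass to the worst subset.

\begin{theorem}\label{th:subset}
Let $X\subset\mathbb Z^n$ be finite and let $L=\log(2n\max_{x\in X}\|x\|_\infty)$. There is $X'\subset X$ such that, for $T\ge Cn^2$, every strategy for the game on $X'$ has
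\[
R_T\ge\frac{c\sqrt{\kappa(X)\,T}}{L^2\sqrt{\log T}}
\]
for some i.i.d.\ sequence of affine losses $\ell_t:X'\to[-1,1]$.
\end{theorem}

Take any regret guarantee that holds on all action sets and is monotone under inclusion. It may use unlimited computation, and it may assume stochastic losses. By Theorems \ref{th:alg} and \ref{th:subset}, on every integer set and for $T\ge Cn^6$, our efficient adversarial strategy matches that guarantee up to a factor $O(L^3\log T)$. Outside the classes of Theorem \ref{th:classes} we do not determine $R_T^*(X)$ itself.

\subsection{Notation}
The letters $c,C$ denote positive numerical constants that may change from line to line, and $T\ge2$. We write $|u|$ for the Euclidean norm, $|u|_A^2=u^\top Au$, and $\preceq$ for the semidefinite order. The vector $g$ is standard Gaussian. The \emph{dimension of $Y$ modulo $V$} is the affine dimension of the image of $Y$ in $\R^n/V$.

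\section{Reminders}
\subsection{Perturbed leaders}
For $\theta\in\R^d$ and $A\succ0$ let
\[
\Psi(\theta,A)=\E\max_{x\in X}x\cdot(\theta+A^{1/2}g).
\]
We denote the almost surely unique maximizer by $\mathbf x$, and put $\bar x=\E\mathbf x$ and $\Sigma=\E\mathbf x\mathbf x^\top$. The function $\Psi(\cdot,A)$ is smooth and convex with gradient $\bar x$ (see \cite{ALST14}), and $\Psi(\theta,A)\ge x\cdot\theta$ for all $x\in X$. For $u\in\R^d$ and $b=A^{-1/2}u$, shifting the Gaussian gives $\nabla\Psi(\theta+u,A)=\E[\mathbf x\,e^{b\cdot g-|b|^2/2}]$. Hence the Hessian at $\theta$ is $M=\E[\mathbf xg^\top]A^{-1/2}\succeq0$. Moreover
\[
\E\big(e^{b\cdot g-|b|^2/2}-1-b\cdot g\big)^2=e^{|b|^2}-1-|b|^2\le|b|^4e^{|b|^2},
\]
so convexity and Cauchy--Schwarz yield
\begin{equation}\label{eq:taylor}
\Psi(\theta+u,A)-\Psi(\theta,A)\le u\cdot\nabla\Psi(\theta+u,A)\le u\cdot\bar x+u^\top Mu+|u|_\Sigma\,|b|^2e^{|b|^2/2}.
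\end{equation}
We also need the level-one inequality: if a random variable $y$ takes at most $e^H$ values, then
\begin{equation}\label{eq:levelone}
\E\,\big|\E[g\mid y]\big|^2\le2H .
\end{equation}
Indeed, if $v$ is the mean of $g$ on an event of probability $\pi$, Jensen's inequality gives $e^{|v|^2}\le e^{|v|^2/2}/\pi$. It remains to average $|v|^2\le2\log(1/\pi)$ over the values of $y$.

\subsection{Gaussian losses}
As in \cite{CHK17}, our lower bounds add the same Gaussian noise to all actions. We write $\zeta_1,\zeta_2,\dots$ for these i.i.d.\ $\cN(0,1)$ variables. A truncation then restores boundedness.

\begin{lemma}\label{lem:trunc}
Fix a prior over pairs made of an adversary with possibly unbounded affine losses and a point $x^*\in\conv X$. Suppose that every strategy satisfies $\E\sum_t(\ell_t(a_t)-\ell_t(x^*))\ge R$ and $\E\exp(\max_{x\in X}\ell_t(x)^2/C)\le2$ for all $t$. Then $R^*_T(X)\ge cR/\sqrt{\log T}-1$. If each adversary in the prior is i.i.d., the conclusion holds with i.i.d.\ losses.
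\end{lemma}
\begin{proof}
For a large enough multiple $b$ of $\sqrt{\log T}$, the event that some $\max_x|\ell_t(x)|$ exceeds $b$ has probability at most $T^{-10}$. Replace any such loss by $0$ and divide all losses by $b$. Outside the event the two games agree up to scaling. By Cauchy--Schwarz the event changes the scaled regret by at most $1$.
\end{proof}

In our applications the term $-1$ is absorbed by the assumption $T\ge Cn^2$.

\section{One strategy for all action sets}
We describe the difficulties in Section \ref{sec:obst} and the ideas that remove them in Section \ref{sec:intuition}. The proof in Section \ref{sec:proofalg} does not depend on either discussion.

\subsection{Basic obstacles}\label{sec:obst}
In the example $\{0,1\}^m\times\{e_1,\dots,e_{m^2}\}$, the cube calls for a learning rate of about $1/\sqrt T$ and the simplex for about $1/(m\sqrt T)$. One could run two learners, but a general set is not a product. Its fibers over $X/E$ all differ, several subspaces $E$ may matter, and the oracle does not tell us which ones.

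The second obstacle is the size of the estimators. With exploration rate $\gamma$ they can be as large as $\mathrm{poly}(n)/\gamma$. An initial perturbation that dominates them costs about that much, and balancing this against $\gamma T$ leaves a $\sqrt T$ term with the wrong power of $n$.

\subsection{Intuition for the growing perturbation}\label{sec:intuition}
Once the class of the leader modulo $E$ is known, the leader depends on only $\dim E$ coordinates of the noise. All other coordinates act through the class, so their total correlation with the leader is controlled by $\log|X/E|$. The full entropy $\log|X|$ is needed only for those $\dim E$ coordinates, and these are paid for by the determinant of the perturbation restricted to $E$. This splitting takes place in the analysis only.

For the second obstacle we start with a small perturbation. Whenever the next estimator might be too large, we enlarge the perturbation \emph{without playing a round}. These idle iterations play the role of the log-barrier in \cite{BCL18}: they reduce the cost of exploration to an additive term.

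\subsection{Proof of Theorem \ref{th:alg}}\label{sec:proofalg}
Append a coordinate $1$ to the actions and pass to their linear span. Then $X$ spans $\R^d$ with $2\le d\le n+1$, the losses are linear, and $\kappa=\kappa(X)$ is unchanged. With polynomially many oracle calls one finds this span and a $2$-approximate barycentric spanner \cite{AK04}, that is, coordinates in which $e_1,\dots,e_d\in X\subset[-2,2]^d$. Set
\[
\gamma=\frac{400d^3\log T}{T},\qquad \lambda=\frac{4d^2}{\gamma}=\frac{T}{100d\log T},\qquad\rho=\frac1{16\lambda}.
\]
We assume $\gamma\le1/2$, since otherwise $R_T\le2T$ proves the theorem.

The strategy starts from $\theta=0$, $A=I$, and repeats the following iteration until $T$ rounds have been played.
\begin{enumerate}
\item Draw $T$ independent copies of $\mathbf x$ with the oracle. Let $q$ be the mixture of their empirical distribution, with weight $1-\gamma$, and of the uniform distribution on $e_1,\dots,e_d$.
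\item Let $W=(\E_{a\sim q}aa^\top)^{-1}$ and $s=\min(1,\rho/\tr(A^{-1}W))$.
\item If $s=1$, play the next round $t$ with $a_t\sim q$ and let $\tilde\ell=\ell_t(a_t)Wa_t$. If $s<1$, the iteration is idle and $\tilde\ell=0$.
\item Replace $(\theta,A)$ by $(\theta-\tilde\ell,\ A+sW)$.
\end{enumerate}
Note that $W\preceq(d/\gamma)I$, so that $x^\top Wx\le\lambda$ for all $x\in X$.

For the analysis fix any chain $\R^d=E_0\supset E_1\supset\dots\supset E_J=\{0\}$ and let $H_j=\log|X/E_j|$. Let the columns of $U_j$ be an orthonormal basis of $E_j$, and put
\[
A_j^{-}=U_j(U_j^\top AU_j)^{-1}U_j^\top\preceq A^{-1}.
\]
The following inequality is the heart of the argument. We first derive the theorem from it.

\begin{lemma}\label{lem:key}
If $\Sigma\preceq\chi^2W^{-1}$, then $\displaystyle\tr(MW)\le\chi\sum_{j=1}^J\sqrt{2H_j\tr(A_{j-1}^-W)}$.
\end{lemma}

\step1 We count the iterations. Let $\varrho_j=s\tr(A_j^-W)\le\rho$. An iteration multiplies $\det(U_j^\top AU_j)$ by at least $1+\varrho_j\ge e^{\varrho_j/2}$. During the first $2T$ iterations $A\preceq(1+2Td/\gamma)I\preceq T^3I$. Summing over these iterations,
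\begin{equation}\label{eq:det}
\sum\varrho_j\le6\dim(E_j)\log T .
\end{equation}
An idle iteration has $\varrho_0=\rho$, and $T\rho>6d\log T$. So fewer than $T$ of them are idle, and the game ends within $2T$ iterations. In particular the running time is polynomial.

\step2 We bound the change of $\Psi$ in one iteration. Condition on the past, on the next loss $\ell_t$ and on $q$, and let $\chi$ be the least number with $\Sigma\preceq\chi^2W^{-1}$. Take an independent $z\sim\cN(0,sW)$ and let $u=z-\tilde\ell$. The new potential equals $\E_z\Psi(\theta+u,A)$, so we can apply \eqref{eq:taylor}.

In a playing iteration $\E\tilde\ell=\ell_t$ and $\E\tilde\ell\tilde\ell^\top\preceq W$. Thus $\E uu^\top\preceq2sW$ in every iteration, and since $s\le1$, Lemma \ref{lem:key} gives
\[
\E u^\top Mu\le2\chi\sum_j\sqrt{2H_j\varrho_{j-1}}.
\]
For the last term of \eqref{eq:taylor} we use $|u|_\Sigma\le\chi|u|_{W^{-1}}$ together with
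\[
|\tilde\ell|^2_{W^{-1}}\le\lambda,\qquad|A^{-1/2}\tilde\ell|^2\le\lambda\varrho_0\le\tfrac1{16},\qquad\E|A^{-1/2}\tilde\ell|^2\le\varrho_0 .
\]
Averaging over $\tilde\ell$ first, its expectation is at most
\[
C\chi\,\E\Big[\big(\sqrt\lambda+|z|_{W^{-1}}\big)\big(\varrho_0+|A^{-1/2}z|^2\big)e^{|A^{-1/2}z|^2}\Big]\le C\chi\sqrt\lambda\,\varrho_0 .
\]
Here we applied H\"older's inequality to the three factors, noting that the Gaussian vectors $W^{-1/2}z$ and $A^{-1/2}z$ have total variances $sd\le\lambda$ and $\varrho_0\le1/16$. The expected change of $\Psi$ is therefore at most
\begin{equation}\label{eq:onestep}
-\one\{s=1\}\,\ell_t\cdot\bar x+C\chi\Big(\sum_j\sqrt{H_j\varrho_{j-1}}+\sqrt\lambda\,\varrho_0\Big).
\end{equation}

\step3 We control the sampling errors. Let $\bar\Sigma=(1-\gamma)\Sigma+\gamma I/d$. The matrix $\bar\Sigma^{-1/2}W^{-1}\bar\Sigma^{-1/2}$ is an average of $T$ i.i.d.\ positive semidefinite matrices with mean $I$ and norm at most $2\lambda$. By the matrix Chernoff bound \cite{Tro12} it dominates $I/2$, except with probability $de^{-T/(16\lambda)}\le T^{-6}$. When it does, $\chi\le2$. Since always $\chi\le\sqrt\lambda$, the largest $\chi$ of the whole run has expectation at most $3$.

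Next, the empirical mean of $\ell_t$ over the $T$ samples differs from $\ell_t\cdot\bar x$ by at most $1/\sqrt T$ in expected absolute value. We sum this over all iterations, idle or not, because the decision to play depends on the samples. With $\bar x_t$ the value of $\bar x$ when round $t$ is played, we get
\[
\E\sum_t\ell_t(a_t)\le\E\sum_t\ell_t\cdot\bar x_t+2\sqrt T+2\gamma T .
\]

\step4 We add up \eqref{eq:onestep}. The initial potential is at most $2d$, and the final one has expectation at least $-\E\sum_t\ell_t(x)$ for each $x\in X$. By \eqref{eq:det}, which holds on every path, and Cauchy--Schwarz,
\begin{equation}\label{eq:chain}
R_T\le C\Big(\sqrt d+\sum_{j=1}^J\sqrt{\dim(E_{j-1})\,H_j}\Big)\sqrt{T\log T}+Cd^3\log T .
\end{equation}
The strategy does not depend on the chain, so we are free to choose it. Let $J=\lfloor\log_2d\rfloor+1$, let $F_j$ attain $h(\lfloor d/2^j\rfloor)$, and put $E_j=F_j+\dots+F_J$ for $j\ge1$. Then $H_j\le2^j\kappa/d$ and $\dim E_{j-1}\le4d/2^j$, so each term of the sum in \eqref{eq:chain} is at most $2\sqrt\kappa$. Finally $X$ has affine dimension $d-1$, which gives $\kappa\ge(d-1)\log2$. This proves Theorem \ref{th:alg}.

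\begin{proof}[Proof of Lemma \ref{lem:key}]
The matrix $\Pi_j=A^{1/2}A_j^-A^{1/2}$ is the orthogonal projection onto $A^{1/2}E_j$. Write $g=\sum_{j=1}^Jg_j$ with $g_j=(\Pi_{j-1}-\Pi_j)g$, and let $y_j$ be the class of $\mathbf x$ modulo $E_j$.

If $x,x'$ are in the same class, then $(x-x')\cdot A^{1/2}g$ depends only on $\Pi_jg$. Since $\mathbf x$ is the best point of its class, it is a function of $(y_j,\Pi_jg)$. Let $v_j=\E[g_j\mid y_j,\Pi_jg]$. The vector $g_j$ is independent of $\Pi_jg$, so \eqref{eq:levelone}, applied conditionally on $\Pi_jg$, gives $\E|v_j|^2\le2H_j$. Hence
\[
\tr(MW)=\E\,\mathbf x^\top WA^{-1/2}g=\sum_j\E\,\mathbf x^\top WA^{-1/2}\Pi_{j-1}v_j\le\sum_j\sqrt{2H_j\,\E|\Pi_{j-1}A^{-1/2}W\mathbf x|^2}.
\]
The last expectation equals $\tr(A_{j-1}^-W\Sigma W)$, which is at most $\chi^2\tr(A_{j-1}^-W)$.
\end{proof}

\section{Optimality of the strategy}

\subsection{Proof of Theorem \ref{th:classes}}
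Let $S=S(X)$. For the bound on $\kappa$ and for cases (a) and (b), replace each $x$ by $(x,\one-x)$ and write $n$ for the new dimension. With $P=\conv X$ we now have $S=\max_{x\in P}\min_B\sum_{i\in B}\sqrt{x(i)}$. Frames are the bases of the matroid formed by the coordinate functionals on $D=\spn(X-X)$. We use the greedy property: in a frame of minimum weight, the elements below any threshold span all coordinates below that threshold.

\medskip\noindent\textbf{The bound on $\kappa$.}
Let $(x,w)$ be a saddle point of $\sum_iw(i)\sqrt{x(i)}$, with $x\in P$ and $w$ in the convex hull of the frames. Then $w$ is a mixture of at most $n+1$ frames, each of minimum weight $S$. Coordinates in a frame are not constant on $X$, so optimality of $x$ gives $x(i)>0$ on the support of $w$, and
\begin{equation}\label{eq:kkt}
\sum_iw(i)y(i)/\sqrt{x(i)}\le S\qquad\text{for all }y\in X .
\end{equation}
Fix $k<\dim D$ and let $F=\{i:\sqrt{x(i)}\le S/(k+1)\}$. Each of our frames $B$ has at most $k$ elements outside $F$, and $B\cap F$ spans $F$. So $E=\{v\in D:v|_F=0\}$ has dimension at most $k$.

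By \eqref{eq:kkt}, every $y\in X$ has at most $S^2/(k+1)$ ones in $B\cap F$ for one of our frames $B$. That frame and the positions of those ones determine $y$ modulo $E$. Hence
\[
(k+1)h(k)\le(k+1+S^2)\log(n+1).
\]
Testing $S$ at the average of $\dim D+1$ affinely independent actions shows that $S\ge\dim D/\sqrt{\dim D+1}$. Thus $k+1\le2S^2$, and the bound on $\kappa$ follows.

\medskip\noindent\textbf{Cases (a) and (b).}
We use an adaptive adversary that cancels whatever the player has learned.

\begin{lemma}\label{lem:adaptive}
Let $\phi:\R^n\to\R^k$ be linear with $|\phi|\le\rho$ on $X$. Suppose that $\phi(P)$ contains a translate of a set $\mathcal C\ni0$ of standard Gaussian measure at least $0.99$. Then for $T\ge k^2$ the hypothesis of Lemma \ref{lem:trunc} holds with $R=k^{3/2}\sqrt T/(16\rho)$.
\end{lemma}

We first apply the lemma. In both cases, for each $x\in P$,
\begin{equation}\label{eq:box}
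P\text{ contains a translate of }\{v\in D:|v(i)|\le x(i)/2\text{ for all }i\}.
\end{equation}
Indeed, in the original coordinates $x/2+v\in P$ in case (a), and $x+v\in P$ in case (b).

Let $x_0$ attain $S$, and sort a frame of minimum weight by decreasing value of $x_0(i)$. For some $k$, the $k$th value $p$ satisfies $k\sqrt p\ge S/(1+\log n)$. Let $\mathcal I=\{i:x_0(i)\ge p\}$ and let $E$ be the space of vectors of $D$ supported on $\mathcal I$. The greedy property gives $\dim E\ge k$, and we increase $k$ to $\dim E$.

For $x\in(x_0+P)/2$ and $w\in\R_+^{\mathcal I}$ with $\sum_iw(i)=k$, consider the quadratic form
\[
Q(v)=\sum_{i\in\mathcal I}w(i)v(i)^2/x(i)^2,\qquad v\in E.
\]
The function $(\det Q)^{1/k}$ is concave in $w$. By Cauchy--Binet it is log-convex, hence convex, in $x$. Take a saddle point; there $Q$ is nondegenerate.

The derivative of $\log\det Q$ in $w(i)$ is $\tau_i=\max_{v\in E\setminus\{0\}}v(i)^2/(x(i)^2Q(v))$, and $\sum_iw(i)\tau_i=k$. So maximality in $w$ gives $\tau_i\le1$, with equality on the support of $w$. The derivative in $x(i)$ is then $-2w(i)/x(i)$. Minimality in $x$, tested against $(x_0+y)/2$, gives $\sum_iw(i)y(i)/x(i)\le2k$ for all $y\in X$.

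Let $\phi(y)=\alpha\,(\sqrt{w(i)}\,y(i)/x(i))_{i\in\mathcal I}$ with $\alpha=C\sqrt{\log(2n)}$. Since $y(i)^2=y(i)$ and $x(i)\ge p/2$, we have $|\phi|\le2\alpha\sqrt{k/p}$ on $X$. If $v\in E$ is such that $\phi(v)$ is standard Gaussian in $\phi(E)$, then $v(i)/x(i)$ has variance $\tau_i/\alpha^2$. Hence $v$ lies in the set of \eqref{eq:box} with probability at least $0.99$. Compose $\phi$ with the orthogonal projection onto $\phi(E)$. Lemma \ref{lem:adaptive} gives $R=k\sqrt{pT}/(32\alpha)$, and Lemma \ref{lem:trunc} gives the stated bound.

\begin{proof}[Proof of Lemma \ref{lem:adaptive}]
Let $o+\mathcal C\subset\phi(P)$. Draw $g\in\R^k$ and choose $x^*\in P$ with $\phi(x^*)=o+g\one\{g\in\mathcal C\}$. With $\epsilon=\sqrt{k/T}/(4\rho)$ the losses are
\[
\ell_t(x)=\zeta_t-\epsilon\,(g-\mu_t)\cdot\phi(x),
\]
where $\mu_t$ is the posterior mean of $g$ given the earlier actions and feedback. This posterior is Gaussian with covariance $(I+\Lambda_t)^{-1}$, where $\Lambda_t=\epsilon^2\sum_{s<t}\phi(a_s)\phi(a_s)^\top$. Therefore $\E\ell_t(a_t)=0$ and
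\[
\E|\mu_t|^2=k-\E\tr(I+\Lambda_t)^{-1}\le\E\tr\Lambda_t\le k/16.
\]
Since $\E|g|^4\le3k^2$, we have $\E|g|^2\one\{g\in\mathcal C\}\ge k/2$. By Cauchy--Schwarz $-\E\ell_t(x^*)\ge\epsilon(k/2-k/4)$, and summing over $t$ gives $R$. The tail condition holds because $|\ell_t|\le|\zeta_t|+\sqrt{k/T}\,|g-\mu_t|$ on $X$, and $g-\mu_t$ is conditionally a centered Gaussian with covariance at most $I$.
\end{proof}

\noindent\textbf{Case (c).}
Return to the original coordinates and fix a basis $B_0$ of the matroid. As $B$ ranges over all bases, the sets $B\setminus B_0$ form the family $X_1$ of independent sets that avoid $B_0$. The sets $B_0\setminus B$ form the family $X_2$ of independent sets of the dual matroid inside $B_0$. Both are affine images of $X$, so lower bounds for them apply to $X$. Both are down-closed, so the only frame of each consists of all its nonconstant coordinates. Hence $S(X)\le S(X_1)+S(X_2)$, and (c) follows from (a).

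\medskip\noindent\textbf{I.i.d.\ losses.}
By the last reduction it suffices to treat independent sets and matchings. Discard unused coordinates, let $x\in P$ maximize $\sum_i\sqrt{x(i)}$, and call the maximum $S'$. Note that $S\le S'\le n$. Let $p_i=x(i)/4$ and $\epsilon_i=1/(8\sqrt{Tp_i})$. Draw independent $b_i\sim\mathrm{Bernoulli}(p_i)$ and put
\[
\ell_t(y)=\zeta_t-\sum_i\epsilon_i(b_i-p_i)y(i).
\]
As in \eqref{eq:kkt}, $\sum_i\epsilon_iy(i)\le S'/(4\sqrt T)\le1$ on $X$, which gives the tail condition of Lemma \ref{lem:trunc}.

For any weights $w_i\ge0$, the heaviest action inside $\{i:b_i=1\}$ has expected weight at least $\frac12\sum_ip_iw_i$. For matroids this holds with $1-1/e$ in place of $1/2$ \cite{CCPV07}. For matchings, keep the selected edges that touch no other selected edge. Taking $w_i=\epsilon_i(1-p_i)$, the best action has expected total loss at most $-\frac3{128}S'\sqrt T$.

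Let $N_i=\sum_ta_t(i)$. Changing $b_i$ from $0$ to $1$ changes the law of the history by a divergence of at most $\epsilon_i^2\E[N_i\mid b_i=0]/2$. By Pinsker's inequality,
\[
\E\,\epsilon_i(b_i-p_i)N_i\le\epsilon_ip_i(1-p_i)\cdot\tfrac12T\epsilon_i\sqrt{\E[N_i\mid b_i=0]}\le\tfrac1{128}\sqrt{\E N_i}.
\]
The vector $(\E N_i/T)_i$ lies in $P$, so the player's expected total loss is at least $-\frac1{128}S'\sqrt T$. Lemma \ref{lem:trunc} applies with $R=S'\sqrt T/64$, which completes the proof of Theorem \ref{th:classes}.

\subsection{Proof of Theorem \ref{th:subset}}
Choose $K,H$ with $KH=\kappa(X)$ and $|X/E|\ge e^H$ whenever $\dim E<K$. Then $X$ contains $K+1$ affinely independent points. They form a multi-armed bandit, whose regret with i.i.d.\ losses is at least $c\sqrt{KT}$ \cite{ACFS02}. This suffices if $H\le C_1L^4$. We thus assume $H>C_1L^4$, where the large constant $C_1$ is fixed last.

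The next lemma finds in $X$ a family of $m$ pieces of dimension $r$. Each behaves like a Gaussian as far as events of probability $e^{-M}$ are concerned.

\begin{lemma}\label{lem:pieces}
There are integers $m,r$, a number $M$, distributions $\nu_1,\dots,\nu_m$ on $X$ and a linear map $w:\R^n\to\R^n$ with the following properties. First,
\[
cK/L\le mr\le2n,\qquad cH/L^3\le M\le4r .
\]
Second, let $\tau=r/M$ and let $w_j=w(x)$ for $x\sim\nu_j$. Then each $w_j$ lies in a subspace of dimension at most $r$, and $\sum_j\E|w_j|^2\ge mr/16$. Third, there are $\Gamma_j\succeq0$ with $\sum_j\Gamma_j\preceq I$ such that, for all $\theta$ and all $0\preceq Q\preceq I$,
\begin{align}
\E\exp(\theta\cdot w_j)&\le\exp(\tau\,\theta^\top\Gamma_j\theta/4),\label{eq:lin}\\
\E\exp\big(w_j^\top Qw_j/(2\tau)\big)&\le\exp(\tr(Q\Gamma_j)/\tau).\label{eq:quad}
\end{align}
\end{lemma}

We first deduce the theorem. The set $X'$ is a random sample from the pieces. The loss rewards one hidden point in every piece, but only one of these points is drawn from $X'$, and the others are decoys. That a large sample is hard to tell from its source is the soft covering idea of Wyner \cite{Wyn75}. Here we need it against a player who knows the sample and measures adaptively.

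\step1 We choose $X'$. By \eqref{eq:quad}, $\E e^{|w_j|^2/(2\tau)}\le e^M$. Hence $\P(|w_j|^2>4r)\le e^{-M}$ and $\E|w_j|^4\le Cr^2$. Call a point $x$ \emph{long} if $|w(x)|^2\ge r/32$. By the Paley--Zygmund inequality, a draw from a uniformly chosen $\nu_j$ is long with probability at least some numerical constant $c_0$.

Let $\delta$ be a small numerical constant and let $N=\lceil e^{\delta M}\rceil$. Since $M\ge cC_1L$, we can make $N$ larger than any fixed power of $2n$. Draw independent $x_{j,i}\sim\nu_j$ for $j\le m$, $i\le N$, and let $w_{j,i}=w(x_{j,i})$. With positive probability:
\begin{enumerate}
\item[(A)] all $|w_{j,i}|^2\le4r$, and a fraction at least $c_0/2$ of the points is long;
\item[(B)] $|w_{j,i}\cdot w_{j',i'}|\le r/128$ whenever $(j,i)\ne(j',i')$;
\item[(C)] for each $j$, the empirical law of $(w_{j,i})_i$ and the law of $w_j$ differ by at most $N^{-1/3}$ on every set $\{a<q\le b\}$ with $q$ a polynomial of degree at most two.
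\end{enumerate}
Property (A) follows from a union bound and Chebyshev's inequality. For (B), given $|w_{j',i'}|^2\le4r$, a pair fails with probability at most $2e^{-cM}$ by \eqref{eq:lin}, and there are at most $(mN)^2$ pairs. Property (C) is the Vapnik--Chervonenkis inequality \cite{VC71} for a class of dimension $O(n^2)$. Fix such a sample and let $X'=\{x_{j,i}\}$.

\step2 We define the losses. Let $\beta^2=1/(2\tau)$, $\sigma^2=\delta^3m/T$, and
\[
\ell_t(x)=\zeta_t-\sigma\Big(g+\beta\sum_{j=1}^m\omega_j\Big)\cdot w(x),
\]
where $g,\omega_1,\dots,\omega_m$ are independent and drawn once. Under $\P_0$ each $\omega_j$ has the law of $w_j$. Under $\P_j$, for $j\ge1$, the vector $\omega_j$ is instead $w_{j,i}$ for a uniform $i$, and we call $x_{j,i}$ the \emph{planted} action. The prior is the average of $\P_1,\dots,\P_m$, and $x^*$ is the best action of $X'$.

Under $\P_j$ let $\theta'=g+\beta\sum_{j'\ne j}\omega_{j'}$. By \eqref{eq:lin}, $\E e^{\theta'\cdot v}\le e^{|v|^2}$ for all $v$. So $|\theta'\cdot w(x)|\le\beta r/256$ for all $x\in X'$, except with probability $2mNe^{-cM}\le\delta$. In that case (B) shows that a long planted action beats every other action by $\sigma\beta r/64$. The same subgaussian bound gives the tail condition of Lemma \ref{lem:trunc}, since $(\sigma\beta r)^2\le mrM/T\le1$.

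\step3 We show that the player learns little about a typical $\omega_j$. We may assume that the player is deterministic. Let
\[
\Lambda_t=\sigma^2\sum_{s\le t}w(a_s)w(a_s)^\top,\qquad Q_t=I-(I+\Lambda_t)^{-1}.
\]
The matrices $Q_t$ increase with $t$, and $\sum_j\tr(Q_T\Gamma_j)\le\tr\Lambda_T\le4\delta^3mr$. Hence on every path the event $\cE_j=\{\tr(Q_T\Gamma_j)\le\delta^2r\}$ fails for at most $4\delta m$ indices $j$.

Fix $j$ and condition on $(\omega_{j'})_{j'\neq j}$. Stop the game just before the feedback of the first round with $\tr(Q_t\Gamma_j)>\delta^2r$. Let $Q$ be the matrix of the last completed round, and let $\P^\omega$ be the law of the stopped history when $\omega_j=\omega$. Integrating out $g$ gives
\[
f(\omega):=\frac{d\P^\omega}{d\P^0}=\exp\big(\beta\,\omega\cdot\mu-\beta^2\omega^\top Q\omega/2\big),
\]
where $\mu$ is the posterior mean of $g$ under $\P^0$.

Given the past, the feedback of round $t$ is Gaussian under both laws. With $v=\sigma w(a_t)$, the variance is $1+v^\top(I+\Lambda_{t-1})^{-1}v$ and the means differ by $\beta v^\top(I+\Lambda_{t-1})^{-1}\omega$. By the Sherman--Morrison formula their divergence is $\beta^2\omega^\top(Q_t-Q_{t-1})\omega/2$. The chain rule gives
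\[
\Delta:=\E_0\KL(\P^{\omega_j}\|\P^0)=\E_0[\omega_j^\top Q\omega_j]/(4\tau).
\]
The mutual information between $\omega_j$ and the stopped history is at most $\Delta$. So the Donsker--Varadhan inequality and \eqref{eq:quad} give $2\Delta\le\Delta+\delta^2r/\tau$, that is $\Delta\le\delta^2M$. Under $\P_0$ the variable $\log f(\omega_j)$ has mean $\Delta$, and its negative part has mean at most $1$. By Markov's inequality,
\[
\P_0\big(f(\omega_j)>N^{1/4}\big)\le\frac{\delta^2M+1}{\delta M/4}\le5\delta .
\]

\step4 We pass from $\P_0$ to $\P_j$. Let $\mathcal G_j=\cE_j\cap\{f(\omega_j)\le N^{1/4}\}$. Under either measure, the probability of $\mathcal G_j$ is the $\P^0$-expectation of $\one_{\cE_j}$ times the average over $\omega$ of
\[
f(\omega)\one\{f(\omega)\le N^{1/4}\}=\int_0^{N^{1/4}}\one\{a<f(\omega)\le N^{1/4}\}\,da .
\]
Here $\omega$ has the law of $w_j$ in one case and the empirical law in the other. By (C), the two probabilities differ by at most $N^{-1/12}$. Removing the conditioning and using Step 3,
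\[
\frac1m\sum_j\P_j(\mathcal G_j)\ge1-9\delta-N^{-1/12}.
\]
On $\cE_j$ the stopped history is the whole history. At most one action is played more than $T/2$ times, and by (B) a long point occurs only once in the sample. So the $\P_j$-probability that $\mathcal G_j$ holds and that the planted action is long and played more than $T/2$ times is at most $N^{1/4}/N$.

Altogether, with probability at least $c_0/2-10\delta-2N^{-1/12}\ge c_0/4$, the player pays the gap of Step 2 in half of the rounds. Its expected regret is at least
\[
cT\sigma\beta r\ge c\sqrt{mrMT}\ge c\sqrt{\kappa(X)T}/L^2,
\]
and Lemma \ref{lem:trunc} gives Theorem \ref{th:subset}. It remains to construct the pieces.

\begin{proof}[Proof of Lemma \ref{lem:pieces}]
Let $J=\lfloor\log_2n\rfloor+1\le CL$ and $u=H/(2J)$. Call a subspace \emph{rational} if it is spanned by vectors of $X-X$.

\step1 We find pieces whose dimension is hard to halve. For $0\le i\le J$ consider the following statement: there are a rational $V$ with $\dim V\le iK/(2J)$ and a partition of $X$ into at most $e^{iu}$ cells, each of dimension at most $\lfloor n/2^i\rfloor$ modulo $V$. It is true for $i=0$, and false for $i=J$ by the choice of $K,H$. Take $i$ such that it holds at $i$ and fails at $i+1$. Fix $V$ and the cells, and let $r=\lfloor n/2^i\rfloor$.

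Let $V'\supset V$ be rational with $\dim V'\le\dim V+K/(2J)$. Call a set \emph{$V'$-thin} if its dimension modulo $V'$ is at most $r/2$. Some cell cannot be split into at most $e^u$ thin sets. That cell has a nonempty subset $Y$ all of whose thin subsets have at most $e^{-u/2}|Y|$ points. Indeed, otherwise greedy removal would exhaust the cell with at most $1+e^{u/2}\log|X|\le e^u$ thin sets.

Let $m=\lfloor K/(2Jr)\rfloor+1$ and $V_0=V$. For $j=1,\dots,m$ let $Y_j$ be the set obtained in this way from $V'=V_{j-1}$, and put $V_j=V_{j-1}+\spn(Y_j-Y_j)$. Each $Y_j$ has dimension at most $r$ modulo $V$, so the condition on $\dim V_{j-1}$ is met. Moreover $K/(2J)\le mr\le2n$.

\step2 We regularize each piece. Write $\hat x$ for the projection of $x$ onto $V^\perp$; all matrices below act on $V^\perp$. Let $\epsilon=e^{-20JL}$, $M=u/(200JL)$ and $\tau=r/M$. Let $\pi_j$ be uniform on $Y_j$, and let $\nu_j$ minimize
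\[
\log\det\big(I+\Cov_\nu(\hat x)/\epsilon\big)+\tau\KL(\nu\|\pi_j).
\]
The value at $\pi_j$ is at most $23rJL$, so $\KL(\nu_j\|\pi_j)\le u/8$. It follows that
\begin{equation}\label{eq:thin}
\nu_j(Z)\le\frac{u/8+\log2}{u/2}\le\frac12\qquad\text{for every $V_{j-1}$-thin set }Z .
\end{equation}
Let $o_j$ and $\Sigma_j$ be the mean and covariance of $\hat x$ under $\nu_j$. Put $G_j=\Sigma_j+\epsilon I$ and $z=G_j^{-1/2}(\hat x-o_j)$. For a point $o$ and a matrix $A\succ0$ let
\[
F_{o,A}(x)=|\hat x-o|_A^2+\epsilon\tr A-\log\det A .
\]
Up to an additive constant, the first term of our objective equals $\min_{o,A}\E_\nu F_{o,A}$. Thus $\nu_j$ and $F_*=F_{o_j,G_j^{-1}}$ jointly minimize $\E_\nu F+\tau\KL(\nu\|\pi_j)$. By the Gibbs variational principle, $\nu_j\propto e^{-F_*/\tau}\pi_j$, and $F_*$ maximizes $\E_{\pi_j}e^{-F/\tau}$. In other words
\[
\E_{\nu_j}e^{(F_*-F_{o,A})/\tau}\le1\qquad\text{for all }o,A .
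\]
Apply this first with $o=o_j+\frac\tau2G_j^{1/2}\theta$ and $A=G_j^{-1}$. Then apply it with $o=o_j$ and $A=G_j^{-1/2}(I-Q/2)G_j^{-1/2}$, where $0\preceq Q\preceq I$. We obtain
\begin{equation}\label{eq:z}
\E e^{\theta\cdot z}\le e^{\tau|\theta|^2/4},\qquad\E e^{z^\top Qz/(2\tau)}\le\det(I-Q/2)^{-1/\tau}\le e^{\tr Q/\tau}.
\end{equation}

\step3 Let $\Sigma=\sum_j\Sigma_j$ and $G=\sum_jG_j=\Sigma+m\epsilon I$. We use integrality to show that
\begin{equation}\label{eq:trace}
\tr(G^{-1}\Sigma)\ge mr/8 .
\end{equation}
For each $j$ in turn, draw $\lfloor r/2\rfloor+1$ independent differences $x-x'$ with $x,x'\sim\nu_j$. This gives $s\ge mr/2$ vectors in all. By \eqref{eq:thin}, each one lies outside the span of $V_{j-1}$ and its predecessors with conditional probability at least $1/2$. So with probability at least $2^{-s}$ they are independent modulo $V$. In particular $m\le s\le n$.

On that event, adjoin a basis of $V$ taken from $X-X$. The resulting Gram determinant is a positive integer, while that of the basis alone is at most $e^{2L\dim V}\le e^{4JLs}$. Hence the projected differences have Gram determinant at least $e^{-4JLs}$.

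Let $\xi$ be a projected difference from a uniformly chosen piece, so that $\Sigma=\frac m2\E\xi\xi^\top$. Let $\mathrm e_s(\Sigma)$ be the $s$th elementary symmetric function of the eigenvalues. By Cauchy--Binet, for independent copies $\xi_1,\dots,\xi_s$,
\[
\mathrm e_s(\Sigma)=\frac{(m/2)^s}{s!}\,\E\det(\xi_a\cdot\xi_b)_{a,b\le s}\ge\frac{(m/2)^s}{s!}(2m)^{-s}e^{-4JLs}\ge e^{-6JLs}.
\]
All eigenvalues of $\Sigma$ are at most $e^{2L}$. If fewer than $s/2$ of them exceeded $m\epsilon$, we would have $\mathrm e_s(\Sigma)\le n^se^{2Ls}(m\epsilon)^{s/2}<e^{-6JLs}$. So at least $mr/4$ of them do, and each contributes at least $1/2$ to \eqref{eq:trace}.

\step4 We remove the centers. By \eqref{eq:z}, the covariance of $z$ is at most $\frac\tau2I$, and it has rank at most $r$. Hence $\tr(G^{-1}\Sigma_j)\le\tr(G_j^{-1}\Sigma_j)\le\tau r/2$. Comparing with \eqref{eq:trace} gives $\tau\ge1/4$, that is $M\le4r$. In particular $r\ge16$.

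Let $\Pi$ be the orthogonal projection whose kernel is spanned by the $m$ vectors $G^{-1/2}o_j$, and let $w(x)=\Pi G^{-1/2}\hat x$. Then $w_j=U_jz$ with $U_j=\Pi G^{-1/2}G_j^{1/2}$, so $w_j$ lies in a subspace of dimension at most $r$. The matrices $\Gamma_j=U_jU_j^\top$ sum to $\Pi$, and \eqref{eq:z} implies \eqref{eq:lin} and \eqref{eq:quad}. Finally $G^{-1/2}\Sigma G^{-1/2}\preceq I$, so \eqref{eq:trace} gives $\sum_j\E|w_j|^2\ge mr/8-m\ge mr/16$.
\end{proof}

\end{document}
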